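\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\st}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
\textbf{\LARGE Sparse synchronization of the modified theta model on a random graph: gamma oscillation with random cycle skipping}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
The gamma oscillation of the modified theta model has been analyzed by averaging over the random connections, after which only the mean coupling $\mu=g_{peak}pN$ remains. In this study, the graph is kept, and we ask which neurons fire in each cycle. The network is a directed Erd\H{o}s--R\'enyi graph with fixed connection probability $p$. It is started by a volley of spikes, and both $N$ and $\mu$ tend to infinity. The answer is governed by a second parameter, $\sigma=\tau g_{peak}\sqrt{Np(1-p)}$. For identical neurons started in synchrony, there is a sharp threshold at $\sigma\sqrt{2\log N}=1$. Below it every neuron fires in every cycle forever, and above it some neurons miss the first cycle. For fixed $\sigma>0$ and tonic currents with standard deviation $O(1/\mu)$, we derive an exact limiting recursion, valid for any fixed number of cycles. When the currents are identical or log-concave, this recursion converges to a state in which a definite fraction of the neurons fires in each cycle, and each neuron skips cycles like independent tosses of its own biased coin. The model contains neither noise nor delay.

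\section{Introduction}

Networks of inhibitory neurons can generate gamma oscillations \cite{WB}. The population rhythm is often much more regular than the cells that produce it, since a single cell fires only in an irregular subset of the cycles. This state is called sparse synchronization. It is usually obtained in models with external noise \cite{BH,TJ}.

The modified theta model (MT model) \cite{K14} describes quadratic integrate and fire neurons with conductance-based synapses. Kotani, Akao and Chiba \cite{KAC} place it on an Erd\H{o}s--R\'enyi graph and average the synaptic equation over the graph. They study the resulting Vlasov equation as $\mu=g_{peak}pN$ varies, and their simulations use the averaged synapse as well. After averaging, identical neurons that have fired together continue to fire together, whatever the value of $\mu$.

In this study, we ask which neurons take part in a cycle when the graph is not averaged. Two small times compete. B\"orgers and Kopell \cite{BK} found that random connections spread a volley of theta neurons over a time $\tau\sqrt{(1-p)/(pN)}$, where $\tau$ is the synaptic decay time. On the other hand, the conductance produced by the first part of a volley cancels the spikes that are late by more than a time of order $1/\mu$. The ratio of these times is
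\[
\sigma=\tau g_{peak}\sqrt{Np(1-p)} .
\]
We work on a directed graph with fixed $p$, let $N,\mu\to\infty$, and start the network by a volley. For identical neurons started in synchrony, complete synchronization is lost exactly at $\sigma\sqrt{2\log N}=1$ (Theorem 4.1). For fixed $\sigma>0$ and currents with standard deviation $O(1/\mu)$, the rhythm survives for any fixed number of cycles, but each volley selects only a part of the population (Theorem 7.1). For identical or log-concave currents, the selection becomes a coin toss when the number of cycles tends to infinity after $N$ (Theorem 7.2).

The effect of random connections on synchrony has been studied by simulation and by approximate theories \cite{WB,GH,DT,LAT}. Rigorous averaging on random graphs is available for threshold-reset networks whose weights are divided by the mean degree \cite{Song}. Our weights in Theorem 7.1 have size $N^{-1/2}$, and the graph does not average out. The view of a gamma cycle as a selection of winners is due to \cite{AIL}, and iterated selection on a random graph is taken as a model in \cite{PV}. The limiting recursion that we obtain is of the type known for asymmetric binary networks \cite{DGZ,VS}. Here it is derived from the spiking equations. To our knowledge, random cycle skipping has not been proved before for a deterministic network of theta neurons.

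In Sec.2, the model is introduced. In Sec.3, a single volley is solved for an arbitrary distribution of the intended spike times. In Sec.4, the threshold for complete synchronization is determined. In Sec.5, a discrete-time system on the graph is studied. The main difficulty is treated in Sec.6. A neuron may linger on the border between firing and not firing, and one very late spike would change the next volley at leading order. We exclude this by using only the randomness of the graph. In Sec.7, the results on sparse synchronization are proved.

\section{The modified theta model on a random graph}

Fix $p\in(0,1)$ and put $q=1-p$. Let $A_{ij}$ $(i\ne j)$ be independent Bernoulli variables with mean $p$, and let $A_{ii}=0$. With unit capacitance and $\varepsilon=g_{peak}$, the model is
\begin{equation}
\begin{aligned}
\dot V_i&=g_L\frac{(V_i-V_R)(V_i-V_T)}{V_T-V_R}+I_i-g_i(V_i-V_{syn}),\\
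\dot g_i&=-\frac{g_i}{\tau}+\varepsilon\sum_jA_{ij}\sum_k\delta(t-t_j^k).
\end{aligned}
\end{equation}
Here $g_L,\tau>0$ and $V_R<V_T$. At its spike times $t_j^k$, the potential $V_j$ passes from $+\infty$ to $-\infty$. The variables $w_i=g_L(V_i-V_{syn})/(V_T-V_R)$ and $d_i=1/w_i$ satisfy
\begin{equation}\label{w}
\dot w_i=w_i^2-(b+g_i)w_i+E_i,\qquad \dot d_i=-1+(b+g_i)d_i-E_id_i^2,
\end{equation}
where $E_i=E(I_i)$ and
\[
b=g_L\frac{V_R+V_T-2V_{syn}}{V_T-V_R},\qquad E(I)=\frac{g_LI}{V_T-V_R}+\frac{b^2-g_L^2}{4}.
\]
A spike is a downward crossing of $d_i=0$. We put
\[
\mu=\varepsilon pN,\qquad \sigma=\tau\varepsilon\sqrt{Npq}=\tau\mu\sqrt{q/(pN)},\qquad W=\frac{A-\EE A}{\sqrt{Npq}} .
\]
The following assumptions are made throughout.

\medskip\noindent
(1) $b>0$, as in \cite{KAC}, and $\mu\to\infty$ as $N\to\infty$.\\
(2) $I_i=\eta+\zeta_i/\mu$, where the $\zeta_i$ are independent copies of a variable $\zeta$ with finite variance. Further $E(\eta)>b^2/4$, so that an isolated neuron with current $\eta$ fires periodically.\\
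(3) The conductances vanish before time $0$. Neuron $i$ fires at time $0$ if $\chi_i^0=1$, and starts from $w_i=0$ otherwise. The $\chi^0_i$ are independent Bernoulli variables with mean $f_0\in(0,1]$. The graph, the $\zeta_i$ and the $\chi_i^0$ are independent.

\medskip
The letters $c,C$ denote positive constants independent of $N$, and a bar denotes an average over the neurons. ``With high probability'' (w.h.p.) means with probability tending to one. We use the standard bound $\|W\|\le C$, which fails with probability at most $e^{-cN}$ \cite{Ver}, and the identity
\begin{equation}\label{Aw}
\frac{(Av)_i}{pN}=\bar v-\frac{v_i}{N}+\sqrt{\frac{q}{pN}}\,(Wv)_i .
\end{equation}
Fix a compact interval $\mathcal E\subset(b^2/4,\infty)$ with $E(\eta)$ in its interior. In all our theorems, every $E_i$ lies in $\mathcal E$ w.h.p.

\st{Lemma 2.1.} Suppose that all $E_i\in\mathcal E$, and let $\mu$ be large.\\
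(i) After a spike, a neuron has $w\le1$ for a time at least $c$. Hence $g_i\le C\mu$ at all times.\\
(ii) If a neuron fires at time $t$, or if $w(t)\ge c\mu$, then $0<d=o(1)$ and $\dot d\ge-2$ during any preceding interval of length $o(1)$.\\
(iii) Let $c_0>0$. If $g\ge2c_0\mu$ on an interval and $w\le c_0\mu$ at its beginning, then the neuron does not fire in this interval, and $w\le1$ after a time $O(\mu^{-1}\log\mu)$.

\st{Proof.} For $w\ge0$ we have $\dot w\le w^2+E$, which gives the first part of (i). The bound on $g_i$ follows by summing a geometric series. For (ii), use $\dot d\ge-1-Ed^2$ for $d\geq0$ backward in time, and note that $d=0$ cannot be crossed upward. For (iii), we have $\dot w\le-c_0\mu w/2$ when $1\le w\le c_0\mu$. \hfill$\Box$

\section{A single volley}

First we consider a neuron that is released from a strong inhibition. The next lemma is a quantitative form of the ``river'' of \cite{BK}.

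\st{Lemma 3.1.} There is an analytic function $t_*(E)$ on $(b^2/4,\infty)$ with the following property. Let $E\in\mathcal E$ and $w(t_0)\in[-\infty,1]$. Let $g(t)=Ke^{-t/\tau}$ for $t\ge t_0$, with $g(t_0)$ large. Then the first spike after $t_0$ occurs at
\[
\tau\log K+t_*(E)+O(e^{-cg(t_0)}).
\]

\st{Proof.} By a shift of time we may take $K=1$. Put $B=b+e^{-t/\tau}$. The substitution $w=-\dot\psi/\psi$ gives $\ddot\psi+B\dot\psi+E\psi=0$. Consider
\[
\psi(t)=1-E\int_{-\infty}^tk(t,s)\psi(s)\dd s,\qquad k(t,s)=\int_s^te^{-\int_s^uB}\dd u\le Ce^{s/\tau}.
\]
This Volterra equation has a solution $\psi_*$, which is entire in $E$ and satisfies $(\psi_*,\dot\psi_*)\to(1,0)$ as $t\to-\infty$. It oscillates as $t\to\infty$ because $E>b^2/4$. Its first zero $t_*(E)$ is simple and hence analytic in $E$. Put $w_*=-\dot\psi_*/\psi_*$.

While $g$ exceeds a large constant $g_1$, the interval $[-1,1]$ is invariant and contains $w_*$. The solution $w$ enters it by time $t_0+1$, since $\dot w\ge w^2$ for $w<0$. In this interval $w-w_*$ contracts at rate at least $g/2$. Thus $w-w_*=O(e^{-cg(t_0)})$ when $g=g_1$. The remaining time to the spike is bounded, and $d=0$ is crossed transversally. \hfill$\Box$

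\medskip
From now on, $t_*$ means $t_*(E(\eta))$, and $\kappa$ is the derivative of $t_*(E(I))$ at $I=\eta$. We define the time $T_n$ of the $n$-th volley and its end $T_n^+$ by $T_0=T_0^+=0$ and
\begin{equation}\label{Tn}
\begin{gathered}
v_j^n=\sum_{k:\,t_j^k\le T_n^+}e^{t_j^k/\tau},\qquad T_{n+1}=\tau\log(\mu\bar v^n)+t_*,\\
T_{n+1}^+=\max\{T_n^+,\;T_{n+1}+2\mu^{-1/2}\}.
\end{gathered}
\end{equation}
We discard the event, of vanishing probability, that nobody fires at time $0$. From $T_n^+$ until the next spike of the network, $g_i(t)=\varepsilon e^{-t/\tau}(Av^n)_i$. For $n\ge1$, let $\chi_i^n$ be the indicator that neuron $i$ fires in $(T_{n-1}^+,T_n^+]$.

Next we consider a deterministic sequence of networks with $N,\mu\to\infty$, $\|W\|\le C$ and $E_i\in\mathcal E$. Let $t_0\le T-1$. If no input arrived after $t_0$, neuron $i$ would have a conductance $g_i^0(t)=K_ie^{-t/\tau}$ and would fire next at a time $T+X_i/\mu$. We assume that
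\begin{equation}\label{hyp}
\begin{gathered}
g_i^0(T)\le C,\qquad \max_i|X_i|=o(\mu),\\
\text{the empirical law of the $X_i$ converges, together with its second moment.}
\end{gathered}
\end{equation}
Let $F$ be the limiting distribution function. Put $U(x)=\int_{-\infty}^xF$, and define $x^*$ by $U(x^*)=1$. Since $U$ is integrable at $-\infty$, there is a unique solution of
\begin{equation}\label{x}
x'(s)=1-U(x(s)),\qquad x(s)-s\to0\quad(s\to-\infty).
\end{equation}
It increases strictly to $x^*$, and $x'(s)\to0$ as $s\to\infty$.

We use the fast time $s=\mu(t-T)$. Let $s_j$ be the fast time of the true first spike of neuron $j$ after $t_0$. Nobody fires before $\min_jX_j$, and nobody fires twice in a time $o(1)$. Hence $g_i-g_i^0=\mu H_i$ for bounded $s$, where
\[
H_i(s)=\frac1{pN}\sum_jA_{ij}e^{-(s-s_j)/(\tau\mu)}\one\{s_j\le s\}.
\]
For small $d\ge0$ and $t$ near $T$, let $D_i(t,d)$ be the time to the spike under the conductance $g_i^0$ alone. This function has uniformly bounded second derivatives, $D_i(t,0)=0$ and $\partial_dD_i(t,0)=1$. Put $y_i=\mu D_i(t,d_i(t))$. As long as $0<y_i=o(\mu)$, we have $y_i=(1+o(1))\mu/w_i$, and \eqref{w} gives
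\begin{equation}\label{y}
y_i'=-1+(1+o(1))H_iy_i,\qquad y_i(s)=X_i-s\quad(s\le\min_jX_j).
\end{equation}
We continue $y_i$ past its zero by $y_i'=-1+H_iy_i$. Then $s_i\le s$ if and only if $y_i(s)\le0$.

\st{Lemma 3.2.} Assume \eqref{hyp}. For every fixed $S$, Eq.\eqref{y} holds uniformly in $i$ and $s\le S$. For all fixed $s$ and $\delta>0$, all but $o(N)$ neurons satisfy
\[
\Big|y_i(s)-\frac{X_i-x(s)}{x'(s)}\Big|<\delta .
\]
In particular, if $F$ is continuous at $x(s)$, the sets $\{i:s_i\le s\}$ and $\{i:X_i<x(s)\}$ differ by $o(N)$ elements.

\medskip
Thus the volley is cut off at the level $x^*$, at which the mean of $(x^*-X_i)_+$ equals one.

\st{Proof.} Let $F_N$ be the empirical distribution function of the $X_j$. Inhibition only delays a spike, so that $s_j\ge X_j$ and $H_i\le F_N/p$. Gronwall's inequality gives
\begin{equation}\label{gr}
|y_i(s)-(X_i-s)|\le C_S(1+|X_i|)\int_{-\infty}^s(1+|u|)F_N(u)\dd u,\qquad s\le S .
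\end{equation}
The integral is bounded by \eqref{hyp}. Hence $y_i$ remains $o(\mu)$ on $[\min_jX_j,S]$, and \eqref{y} remains valid there. At $s=-M$, the integral tends to zero as $M\to\infty$, uniformly in $N$.

Pass to a subsequence along which $N^{-1}\#\{j:s_j\le s\}$ converges almost everywhere to some $Q(s)\le F(s)$. By \eqref{Aw} and $\|W\|\le C$,
\[
\frac1N\sum_i\int_{-M}^S|H_i-Q|\dd s\to0 .
\]
Define $\tilde x$ by $\tilde x'=\exp(-\int_{-\infty}^sQ)$ and $\tilde x(s)-s\to0$ at $-\infty$. The function $\tilde y_i=(X_i-\tilde x)/\tilde x'$ solves $y'=-1+Qy$, and it satisfies \eqref{gr} with $F$ in place of $F_N$. We compare $y_i$ with $\tilde y_i$, starting at $s=-M$. Errors grow at most by the factor $\exp(2p^{-1}\int_{-\infty}^SF_N)$, which does not depend on $M$. Letting $N\to\infty$ and then $M\to\infty$, we obtain the assertion with $\tilde x$ in place of $x$.

It follows that $Q=F(\tilde x)$ almost everywhere. Hence $\tilde x''=-F(\tilde x)\tilde x'$, and integration gives $\tilde x'=1-U(\tilde x)$. Thus $\tilde x=x$ for every subsequence. \hfill$\Box$

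\section{Complete synchronization}

In this section, the neurons are identical and all of them fire at time $0$.

\st{Theorem 4.1.} Suppose that $\zeta=0$, $f_0=1$ and $\sigma\sqrt{2\log N}\to\lambda\in[0,\infty)$.\\
(i) If $\lambda<1$, then w.h.p. the following holds for all $n\ge1$ simultaneously. Every neuron fires exactly once in $(T_{n-1}^+,T_n^+]$, within $C/\mu$ of $T_n$, and $T_n-T_{n-1}=\tau\log\mu+t_*+o(1)$.\\
(ii) If $\lambda>1$, then w.h.p. the number of neurons that do not fire in $(0,T_1+1]$ is $N^{1-1/\lambda^2+o(1)}$.

\st{Proof.} Put $\xi_i=(\sum_jA_{ij}-pN)/\sqrt{Npq}$. These variables are independent. By moderate deviations for the binomial law, w.h.p. $\max_i|\sigma\xi_i|\le\lambda+o(1)$. The mean square of the $\sigma\xi_i$ tends to zero. We fix such graphs with $\|W\|\le C$.

(i) Choose $\delta>0$ such that $\lambda':=\lambda+2\delta/p<1$, and put $M=3-\log(1-\lambda')$. Let $u_j=\mu\tau(v_j^n/\bar v^n-1)$. Our induction hypothesis is
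\[
w_j(T_n^+)\le1,\qquad |u_j|\le M\quad(\text{all }j),\qquad \frac1N\sum_j|u_j|\le\delta,\qquad \bar v^ne^{-T_n^+/\tau}\ge\frac12 .
\]
It holds for $n=0$. If it holds for $n$, Lemma 3.1 with $T=T_{n+1}$ gives
\[
X_i=\sigma\xi_i+\frac{(Au)_i}{pN}+o(1)
\]
uniformly in $i$. Hence $\max_i|X_i|\le\lambda'$. Since $\bar u=0$, Eq.\eqref{Aw} shows that the mean square of the $X_i$ tends to zero.

Lemma 3.2 applies with $F=\one_{[0,\infty)}$, and it shows that $s_j\to0$ for all but $o(N)$ neurons. All in-degrees are $pN(1+o(1))$. Therefore $H_i(s)\to\one\{s>0\}$ for $s\ne0$, uniformly in $i$. Then \eqref{y} gives
\begin{equation}\label{ysync}
y_i(s)=1-(1-X_i)e^s+o(1)\qquad(0\le s\le S).
\end{equation}
Thus every neuron fires, with $-1\le s_i\le M-2$, and the mean of the $|s_i|$ tends to zero. By Lemma 2.1(i), $w_i(T_{n+1}^+)\le1$. Moreover
\[
v_j^{n+1}e^{-T_{n+1}/\tau}=e^{s_j/(\tau\mu)}+\mu^{-1}e^{-t_*/\tau}\Big(1+\frac{u_j}{\mu\tau}\Big).
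\]
The new value of $u_j$ is therefore $s_j-\bar s+O(1/\mu)$, and the hypothesis holds for $n+1$. The formula for the period follows from \eqref{Tn}.

All these estimates are uniform in $n$. Indeed, a failure for some $n=n(N)$ and infinitely many $N$ would give a sequence of states to which the same argument applies.

(ii) For $n=0$ we have $X_i=\sigma\xi_i+o(1)$, and \eqref{ysync} is still valid. Fix a small $\delta>0$. The neurons with $X_i<1-\delta$ fire. Those with $X_i>1+\delta$ have $y_i(S)>\delta e^S$. For large $S$, Lemma 2.1(iii) shows that they do not fire before $T_1+1$. By moderate deviations, w.h.p. $\#\{i:\sigma\xi_i>1\pm\delta\}=N^{1-(1\pm\delta)^2/\lambda^2+o(1)}$. Let $\delta\to0$. \hfill$\Box$

\section{The discrete-time system}

From now on $\sigma>0$ is fixed, so that $\mu\asymp\sqrt N$ and $\varepsilon\asymp N^{-1/2}$. Lemmas 3.1 and 3.2 lead to the following process.

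Let $\chi_0$ be a Bernoulli variable with mean $f_0$, independent of $\zeta$, and put $Y=\kappa\zeta$. We define recursively a centered Gaussian sequence $Z_0,Z_1,\dots$, independent of $(\chi_0,\zeta)$, and indicators $\chi_1,\chi_2,\dots$ by
\begin{equation}\label{lim}
\left\{\begin{array}{l}
f_n=\EE\chi_n,\qquad \EE Z_kZ_n=\EE\chi_k\chi_n\quad(k\le n),\\[1mm]
X_{n+1}=Y+\sigma Z_n/f_n,\qquad \EE(x_{n+1}^*-X_{n+1})_+=1,\\[1mm]
\chi_{n+1}=\one\{X_{n+1}<x_{n+1}^*\}.
\end{array}\right.
\end{equation}
Let $F_n$ be the distribution function of $X_n$, and let $x_n(s)$ be the corresponding solution of \eqref{x}.

Every vector $(Z_0,\dots,Z_n)$ is nondegenerate. Indeed, if $(Z_0,\dots,Z_{n-1})$ is nondegenerate, then every pattern of $(\chi_1,\dots,\chi_n)$ has positive probability given $\chi_0=1$. Hence $\chi_0,\dots,\chi_n$ are linearly independent. In particular $0<f_n<1$ for $n\ge1$.

On the graph, we define vectors $\hat\chi^0=\chi^0$ and
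\begin{equation}\label{hat}
\hat X_i^{n+1}=\kappa\zeta_i+\sigma(W\hat\chi^n)_i/f_n,\qquad \hat\chi_i^{n+1}=\one\{\hat X_i^{n+1}<x_{n+1}^*\}.
\end{equation}
The next lemma shows that \eqref{lim} is the limit of \eqref{hat}. Statements of this type are familiar as state evolution \cite{BLM}. We include a cavity proof that covers indicator functions. Put $m_i=(\chi_i^0,\zeta_i)$ and $m=(\chi_0,\zeta)$.

\st{Lemma 5.1.} Let $\varphi_0,\dots,\varphi_n$ be measurable functions with values in $[0,1]$, and put
\[
\varphi_i^k=\varphi_k(m_i,z_i^0,\dots,z_i^{k-1}),\qquad z^k=W\varphi^k .
\]
Let $(Z_k)$ be centered Gaussian and independent of $m$, with $\EE Z_kZ_l=\EE\varphi_k\varphi_l$, where $\varphi_k$ is evaluated at $(m,Z_0,\dots,Z_{k-1})$. Suppose that $\varphi_k$ is almost surely continuous at this point. Then, in probability, the empirical law of $(m_i,z_i^0,\dots,z_i^n)$ converges to the law of $(m,Z_0,\dots,Z_n)$, and $N^{-1}\|z^k\|^2\to\EE Z_k^2$.

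\st{Proof.} Suppose first that the $\varphi_k$ are Lipschitz, and use induction on $n$. For $\alpha\in[0,1]^{2(n+1)}$, let $\varphi^k(\alpha)$ be the same iteration with its first two coordinates prescribed by $\alpha$. It is independent of $m_1,m_2$ and of the rows $W_1,W_2$. The true iteration corresponds to a random value of $\alpha$.

If the matrix of the other rows has norm at most $C$, then $\alpha\mapsto\varphi^k(\alpha)$ is Lipschitz in the Euclidean norm, uniformly in $N$. Since $\|W_1\|\le C$, the function $\alpha\mapsto W_1\cdot(\varphi^k(\alpha)-\varphi^k(0))$ is uniformly bounded and Lipschitz. For each $\alpha$ it has conditional mean zero and variance $O(1/N)$. By a finite net, its supremum tends to zero in probability. Hence
\[
z_i^k=W_i\cdot\varphi^k(0)+o(1)\qquad(i=1,2).
\]
By induction, $N^{-1}\varphi^k(0)\cdot\varphi^l(0)\to\EE\varphi_k\varphi_l$. The conditional central limit theorem shows that $(m_1,z_1)$ and $(m_2,z_2)$ converge to independent copies of $(m,Z)$. By exchangeability, the empirical law converges. The same representation gives $\EE(z_1^k)^4\le C$, because the norm bound fails only with exponentially small probability. Thus the second moments converge.

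In general, let $\varphi_k^{(l)}$ be mollifications of $\varphi_k$, with iterates $\varphi^{k,l},z^{k,l}$ and Gaussian limit $Z^{(l)}$. We claim that $Z^{(l)}\to Z$ in law, and that $N^{-1}\|z^k-z^{k,l}\|^2\to0$ in probability as $N\to\infty$ and then $l\to\infty$. We have $\varphi_k^{(l)}(y_l)\to\varphi_k(y)$ whenever $y_l\to y$ and $y$ is a point of continuity. Hence the claim for the indices below $k$ gives convergence of the covariances up to $k$, and also $N^{-1}\|\varphi^k-\varphi^{k,l}\|^2\to0$. Multiplication by $W$ completes the induction. \hfill$\Box$

\medskip
Convergence of the empirical law together with its second moment implies $\max_i|z_i^k|=o(\sqrt N)$. By \eqref{Aw}, it follows that
\begin{equation}\label{unif}
\max_i\Big|\frac{(A\varphi^k)_i}{pN}-\EE\varphi_k\Big|\to0\quad\text{in probability}.
\end{equation}
This remains true when $o(N)$ entries of $\varphi^k$ are changed within $[0,1]$.

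\section{Lingering neurons}

Fix $n\ge0$ and $c_0>0$, and write $T=T_{n+1}$ and $T'=T+\mu^{-1/2}$. We say that neuron $i$ \emph{lingers} if it does not fire in $(T_n^+,T']$ and $w_i(T')>c_0\mu$. Such a neuron could fire at any later time, and we have to show that there is none. We need two lemmas. The first one says that an earlier input delays the spike.

\st{Lemma 6.1.} Let $T-1/\mu\le t'<t''\le T+1/\mu$ and $\gamma=t''-t'$. Consider two copies $(d,g)$ and $(\tilde d,\tilde g)$ of a neuron, with $E\in\mathcal E$ and $g\le C\mu$, which agree until $t'$. They receive the same inputs until $T'$, except that one input arrives at $t''$ in the first copy and at $t'$ in the second. Suppose that $0<\tilde d=o(1)$ on $[t',\tilde t)$ for some $\tilde t\le T'$. Then, for $t\in[t',\tilde t)$ and until the first copy fires, $d\le\tilde d$. If in addition $t\ge t''$, then
\begin{equation}\label{gap}
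\tilde d(t)-d(t)\ge c\,\varepsilon\gamma^2\exp\int_{t''}^t(\tilde g-2/\tau).
\end{equation}

\st{Proof.} Put $\Delta=\tilde d-d$ and $\ell=\log(\tilde d/d)$. By \eqref{w},
\[
\dot\ell=\Big(\frac1{d\tilde d}-E\Big)\Delta+\tilde g-g,\qquad
\dot\Delta=\big(b+\tilde g-E(d+\tilde d)\big)\Delta+(\tilde g-g)d .
\]
The integral $\int_{t'}^t(\tilde g-g)$ is positive for $t>t'$, and it is at least $\varepsilon\gamma/2$ for $t\ge t''$. The function $\ell$ becomes positive after $t'$, and $\dot\ell\ge\tilde g-g$ as long as $\ell\ge0$. Hence $\ell$ stays above this integral, and $\Delta>0$.

Suppose that the first copy does not fire before $t''$. On $(t',t'')$, the inequality $\dot d\le-1+C\mu d$ and $\gamma\le2/\mu$ give $d(t)\ge c(t''-t)$. Since $\dot\Delta\ge\varepsilon d/2$ there, we obtain $\Delta(t'')\ge c\varepsilon\gamma^2$. After $t''$ we have $\tilde g-g\ge-\varepsilon\gamma/\tau$ and $\Delta\ge d\ell\ge d\varepsilon\gamma/2$. Thus $\dot\Delta\ge(\tilde g-2/\tau)\Delta$. \hfill$\Box$

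\medskip
The second lemma is an inequality of Littlewood--Offord type. Monotonicity in each input separately would only give a bound of order $N^{-1/2}$ \cite{Erd}, which cannot be summed over the neurons. The exponent $3/2$ is that of \cite{SS,Sta}, and it comes from the order of the inputs.

\st{Lemma 6.2.} Let $a$ be uniformly distributed on the $0$--$1$ vectors of a given length at most $N$ with a given proportion of ones in $[p/2,(1+p)/2]$. Label $m\ge cN$ of the coordinates by $1,\dots,m$, and let $1\le r\le m/2$. Call the exchange of $a_k=0$ with $a_{k+r}=1$ an \emph{advance}. Let $\Theta(a)\in\{0,1\}$ be a function that no advance decreases. Let $L$ be a set of vectors on which $\Theta=0$, and from which every advance leads to $\Theta=1$. Then $\PP(L)\le CrN^{-3/2}$.

\st{Proof.} Put $\omega_k=\max\{0,\min(k,m-r-k)\}$ for $k\in\mathbf Z$, and let $a^k$ be the vector with the coordinates $k$ and $k+r$ exchanged. By exchangeability,
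\[
\sum_k\omega_k\,\EE\big[(\Theta(a^k)-\Theta(a))(1-a_k)a_{k+r}\big]
=\EE\Big[\Theta(a)\sum_{k=1}^m(\omega_k-\omega_{k-r})a_k\Big].
\]
The coefficients on the right have sum zero and modulus at most $r$. Hence the inner sum has mean zero and variance at most $r^2N$, and the right hand side is at most $r\sqrt N$.

The left hand side is at least $\EE[\one_L\Sigma]$, where $\Sigma=\sum_k\omega_k(1-a_k)a_{k+r}$. For independent Bernoulli coordinates with the same mean, the bounded differences inequality gives $\Sigma\ge cN^2$ except with probability $e^{-cN}$. Conditioning on the number of ones multiplies this probability by at most $N+1$. Thus $\PP(L)\le CrN^{-3/2}+(N+1)e^{-cN}$. \hfill$\Box$

\medskip
Let $t_j$ be the first spike of neuron $j$ after $T_n^+$. Let $J$ be the set of neurons that fired at time $0$ and did not fire in $(0,T_n^+]$. Put $R_0=[T-1/\mu,T)$ and $R_1=[T,T+1/\mu]$.

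\st{Proposition 6.3.} Suppose that, for some $c_1>0$ and every $\alpha>0$, the following hold w.h.p.\\
(a) All $E_i\in\mathcal E$, $T-1>T_n^+$, and $g_i\ge2c_0\mu$ on $[T,T+1]$ for all $i$.\\
(b) For every $i$, the proportion of $j\in J\setminus\{i\}$ with $A_{ij}=1$ lies in $[p/2,(1+p)/2]$.\\
(c) Each of $R_0$ and $R_1$ contains $t_j$ for at least $c_1N$ neurons $j\in J$.\\
(d) No subinterval of $R_0$ of length $1/N$ contains more than $\alpha N$ of the $t_j$.\\
Then w.h.p. no neuron lingers.

\st{Proof.} \emph{Step 1: conditioning.} Fix $i$. A permutation of the entries of $a=(A_{ij})_{j\in J\setminus\{i\}}$ does not change $g_i$ on $[0,T_n^+]$, because these neurons have fired only at time $0$. Hence it changes neither the history of the network up to $T_n^+$, nor $T_n^+$, $T$ and $J$. The realizations are thus divided into classes under such permutations. Given the class, $a$ is uniform among the vectors with a given number of ones.

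In the \emph{muted} network, the spikes of $i$ after $T_n^+$ are not transmitted. Its spike times coincide with the true ones up to and including $t_i$. The muted spike trains of the neurons $j\ne i$ depend only on the class.

Take a set of neurons of $J\setminus\{i\}$ whose muted times $t_j$ lie in $R_0\cup R_1$, and label them in the order of these times. By Lemma 2.1(i), each of them fires only once in $(T_n^+,T']$. An advance therefore moves one input of $i$ to an earlier time, and changes nothing else until $T'$. Consider, in the muted network,
\[
\begin{aligned}
\Theta_t&=\one\{i\text{ does not fire in }(T_n^+,t]\}\qquad(T\le t\le T'),\\
\Theta&=\Theta_{T'}\,\one\{w_i(T')\le c_0\mu\}.
\end{aligned}
\]
No advance decreases these functions. Indeed, suppose that one of them vanishes after the advance. If the advanced copy fires by time $t'$, so does the original one. Otherwise Lemma 2.1(ii) provides the hypothesis of Lemma 6.1, and $d\le\tilde d$ shows that the function also vanishes for the original copy.

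\emph{Step 2: few spikes nearly coincide.} Put $\delta=N^{-3}$, fix $j\ne i$ and a small $\alpha$, and consider the event that (a)--(d) hold and
\begin{equation}\label{tie}
t_i,t_j\in R_1,\qquad 0\le t_i-t_j\le\delta .
\end{equation}
On this event, the muted spike times satisfy (d) and the part of (c) on $R_0$, and the muted time $t_j$ equals the true one. These properties of the muted network depend only on the class, and so do (b) for the row $i$ and the first two conditions of (a). Condition on a class that has all of them, so that $t_j\in R_1$ is a fixed number.

Label the neurons of $J\setminus\{i\}$ with $t_k\in R_0$, and take $r=\lceil\alpha N\rceil$. By (d), every advance has $\gamma>1/N$. Let $L=\{t_i\in[t_j,t_j+\delta]\}$. For $a\in L$, suppose that an advanced copy fires by $t_j+\delta$. Then \eqref{gap} gives $\tilde d(t_i)\ge cN^{-5/2}$. Since $\dot{\tilde d}\ge-2$, this copy fires later than $t_i+\delta$, which is a contradiction.

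Lemma 6.2 for $\Theta_{t_j+\delta}$ now bounds the probability of our event by $C\alpha N^{-1/2}$, with $C$ independent of $\alpha$. We sum over $i,j$, apply Markov's inequality and let $\alpha\to0$. Thus the number of pairs satisfying \eqref{tie} is $o(N^{3/2})$ in probability.

\emph{Step 3: nobody lingers.} Fix $\beta>0$. By Step 2, only $o(N)$ of the times $t_j\in R_1$ have more than $\beta\sqrt N$ other such times within distance $\delta$. Remove them. By (c), w.h.p. the following holds.

\smallskip\noindent
(e) There are at least $c_1N/2$ neurons of $J$ with $t_j\in R_1$, such that no interval of length $\delta$ contains more than $\beta\sqrt N+1$ of their times.
\smallskip

If $i$ lingers, the true and muted networks agree until $T'$. Then (e) holds for the muted neurons $j\neq i$, which is a property of the class. Condition on such a class, satisfying also (b) for the row $i$ and the first two conditions of (a). Label the neurons given by (e), and take $r=\lceil\beta\sqrt N\rceil+1$. Every advance has $\gamma>\delta$.

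Let $L$ be the set of vectors $a$ for which $i$ lingers and $g_i\ge2c_0\mu$ on $[T,T']$. Suppose that $\Theta=0$ after an advance from $L$. The advanced copy does not fire by $T'$, since the original one does not. Hence $\tilde d(T')<1/(c_0\mu)$. But \eqref{gap} gives
\[
\tilde d(T')\ge c\,\varepsilon N^{-6}e^{c_0\sqrt\mu}\to\infty,
\]
which is a contradiction. By Lemma 6.2, the probability that $i$ lingers and (a), (b), (e) hold is at most $C(\beta\sqrt N+2)N^{-3/2}$. The sum over $i$ is $C\beta+o(1)$, and $\beta$ is arbitrary. \hfill$\Box$

\section{Sparse synchronization}

We can now describe the spiking network. In this section, $o(1)$ denotes convergence to zero in probability.

\st{Theorem 7.1.} Suppose (1)--(3), and fix $\sigma>0$ and $n\ge1$. As $N\to\infty$, the following hold.\\
(i) $T_n-T_{n-1}=\tau\log(\mu f_{n-1})+t_*+o(1)$. W.h.p. each neuron fires at most once in $(T_{n-1}^+,T_n^+]$, and all these spikes lie within $o(1)$ of $T_n$.\\
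(ii) For each $s\in\mathbf R$, the fraction of neurons that fire in $(T_{n-1}^+,T_n+s/\mu]$ is $F_n(x_n(s))+o(1)$.\\
(iii) The vectors $\chi^n$ and $\hat\chi^n$ differ in $o(N)$ entries. The empirical law of $(\zeta_i,\chi_i^0,\dots,\chi_i^n)$ converges in probability to the law of $(\zeta,\chi_0,\dots,\chi_n)$ given by \eqref{lim}.

\medskip
Hence the activity consists of sharp volleys, and the $n$-th volley contains a fraction $f_n\in(0,1)$ of the neurons.

\st{Proof.} We prove the theorem by induction, together with the statement that w.h.p.
\begin{equation}\label{ind}
\max_iw_i(T_n^+)\le1,\qquad \max_j|v_j^ne^{-T_n/\tau}-\chi_j^n|=o(1),\qquad T_n^+-T_n=o(1).
\end{equation}
The statements \eqref{ind} and (iii) hold for $n=0$. Assume them up to $n$, and put $T=T_{n+1}$.

We have $\bar v^ne^{-T_n/\tau}\to f_n$, which gives the formula for $T-T_n$. By \eqref{Aw}, the conductances before the next spike are
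\[
g_i^0(t)=\mu\bar v^ne^{-t/\tau}(1+r_i),\qquad \mu\tau r_i=\sigma\frac{(Wv^n)_i}{\bar v^n}+O(\mu/N).
\]
Since $\|W\|\le C$, we obtain $\|\mu\tau r-\sigma W\hat\chi^n/f_n\|=o(\sqrt N)$. Lemma 5.1 and $\mu\asymp\sqrt N$ then give $\max_i|r_i|=o(1)$. Also $\max_i|\zeta_i|=o(\sqrt N)$, since $\zeta$ has finite variance. By Lemma 3.1,
\[
X_i=\mu\tau\log(1+r_i)+\mu\big(t_*(E_i)-t_*\big)+o(1),\qquad\text{so that}\quad \|X-\hat X^{n+1}\|=o(\sqrt N).
\]
By Lemma 5.1, the hypothesis \eqref{hyp} holds in probability with $F=F_{n+1}$. We apply Lemma 3.2 along almost surely convergent subsequences. This proves (ii), and (i) follows from $\max_i|X_i|=o(\mu)$ and Lemma 2.1(i).

Up to $o(N)$ exceptions, the neurons that have fired in this volley by time $T$ are those with $\hat X_j^{n+1}<x_{n+1}(0)$. Hence \eqref{unif} gives $H_i(0)\to F(x_{n+1}(0))>0$ uniformly in $i$. Thus, w.h.p.,
\[
g_i\ge2c_0\mu\quad\text{on }[T,T+1],\qquad c_0:=\tfrac13e^{-1/\tau}F(x_{n+1}(0)).
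\]
Given $\delta>0$, choose $S>0$ with $x_{n+1}(S)>x^*_{n+1}-\delta$ and $\delta/x_{n+1}'(S)>3/c_0$. By Lemma 3.2, all but $o(N)$ of the neurons with $X_i<x^*_{n+1}-\delta$ have fired at the fast time $S$. All but $o(N)$ of those with $X_i>x^*_{n+1}+\delta$ have not fired and satisfy $w_i\le c_0\mu$ at that time. By Lemma 2.1(iii), they do not fire in this volley. Since $F$ is continuous, (iii) follows by Lemma 5.1. The last two parts of \eqref{ind} follow from (i) and $v_j^ne^{-T/\tau}=O(1/\mu)$.

It remains to bound $w_i(T_{n+1}^+)$, and for this we check the hypotheses of Proposition 6.3. Condition (a) has been shown. The vector $(Z_0,\dots,Z_n)$ is nondegenerate. Hence the event
\[
\{\chi_0=1,\ \chi_1=\dots=\chi_n=0,\ x_{n+1}(s)\le X_{n+1}<x_{n+1}(s+1)\}
\]
has positive probability for $s=-1$ and $s=0$, which gives (c). Condition (b) follows from \eqref{unif} applied to the indicator of $J$. Condition (d) follows from (ii), because the limit is continuous in $s$ and $1/N=o(1/\mu)$.

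Therefore w.h.p. each neuron either fires in this volley by $T'$ or has $w_i(T')\le c_0\mu$. In both cases Lemma 2.1 gives $w_i(T_{n+1}^+)\le1$. \hfill$\Box$

\medskip
Finally, we determine the behavior of \eqref{lim} after many cycles. Let $\Phi$ be the standard normal distribution function, and let $\xi$ be a standard normal variable independent of $Y$.

\st{Theorem 7.2.} Suppose that $\zeta$ is constant or has a log-concave density, and let $\sigma>0$.\\
(i) There is $f_\infty\in(0,1)$, independent of $f_0$ and nonincreasing in $\sigma$, such that
\[
|\log(f_n/f_\infty)|\le2^{-n}|\log(f_0/f_\infty)| .
\]
(ii) Put $\nu=\sigma^2/f_\infty$ and $x^*_\infty=\lim x_n^*$. There is $\rho_\infty\in(0,1)$, independent of $f_0$, with the following property. For fixed $k$ and $n_1<\dots<n_k$, the law of $(\chi_{n_1},\dots,\chi_{n_k})$ converges, as $n_1\to\infty$, to that of $k$ conditionally independent Bernoulli variables with the random mean
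\[
\Pi=\Phi\Big(\frac{x_\infty^*-Y-\sqrt{\nu\rho_\infty}\,\xi}{\sqrt{\nu(1-\rho_\infty)}}\Big).
\]
(iii) For identical neurons, $f_\infty=\Phi(z)$, where $z$ is the unique solution of
\begin{equation}\label{z}
\sigma\big(z\Phi(z)+\Phi'(z)\big)=\sqrt{\Phi(z)} .
\end{equation}
In particular, $1-f_\infty\sim\Phi(-1/\sigma)$ as $\sigma\to0$, and $f_\infty\sim4\sigma^{-2}\log\sigma$ as $\sigma\to\infty$.

\medskip
The variable $\Pi$ has a positive density on $(0,1)$ and no mass at $0$ or $1$. Thus the limit contains no silent population and no locked population, and even identical neurons acquire different firing probabilities. For identical neurons, the fraction $f_\infty$ depends on the parameters of the model only through $\sigma$.

\st{Proof.} (i) For a variable $\nu>0$, put $U(x,\nu)=\EE(x-Y-\sqrt\nu\xi)_+$ and $F=U_x$. Define $x(\nu)$ by $U=1$, and put $\mathcal F(\nu)=F(x(\nu),\nu)\in(0,1)$. Then $f_{n+1}=\mathcal F(\sigma^2/f_n)$. The heat equation $U_\nu=U_{xx}/2$ gives $x'(\nu)=-F_x/(2F)$, and hence
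\[
\frac{\mathrm d\log\mathcal F}{\mathrm d\log\nu}=\frac\nu2\,(\log F)_{xx}.
\]
By Pr\'ekopa's theorem \cite{Pre}, $F$ is log-concave in $x$. On the other hand, $e^{x^2/(2\nu)}F$ is the Laplace transform of a positive measure, and so it is log-convex. Thus the above derivative lies in $[-1/2,0]$. The map $\log f_n\mapsto\log f_{n+1}$ is therefore a nondecreasing contraction of $(-\infty,0]$ with constant $1/2$, and it is nonincreasing in $\sigma$. This proves (i).

(ii) For $n<m$, let $\rho_{n,m}=\EE\chi_n\chi_m/\sqrt{f_nf_m}\in[0,1]$, which is the correlation of $Z_n$ and $Z_m$. Let $\xi,\xi'$ be standard normal variables with correlation $\rho$. We use Plackett's formula \cite{Pla}
\begin{equation}\label{pl}
\frac{\partial}{\partial\rho}\PP(\xi<h,\ \xi'<h)=\frac{e^{-h^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}} .
\end{equation}
Put $h=(x_\infty^*-Y)/\sqrt\nu$ and $\Psi(\rho)=\PP(\xi<h,\xi'<h)/f_\infty$. By (i),
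\begin{equation}\label{rho}
\rho_{n+1,m+1}-\Psi(\rho_{n,m})\to0\qquad(n\to\infty),\ \text{uniformly in }m>n .
\end{equation}
We have $\Psi(0)>0$ and $\Psi(1)=1$. By \eqref{pl}, $\Psi$ is increasing and strictly convex on $[0,1]$, and $\Psi'(1-)=\infty$. Hence it has exactly one fixed point $\rho_\infty\in(0,1)$. Further $\Psi(\rho)>\rho$ on $[0,\rho_\infty)$ and $\Psi(\rho)<\rho$ on $(\rho_\infty,1)$.

We must exclude the fixed point $1$. For bounded $h_1\le h_2$, integration of \eqref{pl} from $\rho$ to $1$ gives
\[
\PP(\xi\ge h_1,\ \xi'<h_2)\ge\PP(\xi\ge h_1,\ \xi'<h_1)\ge c\sqrt{1-\rho}.
\]
Restricting $Y$ to a bounded set of positive probability, we obtain
\[
\begin{aligned}
2(1-\rho_{n+1,m+1})&=\EE\Big(\frac{\chi_{n+1}}{\sqrt{f_{n+1}}}-\frac{\chi_{m+1}}{\sqrt{f_{m+1}}}\Big)^2\\
&\ge\PP(\chi_{n+1}\ne\chi_{m+1})\ge c\sqrt{1-\rho_{n,m}},
\end{aligned}
\]
with $c$ independent of $n,m$. Initially $\rho_{0,m}=\sqrt{f_0f_m}$ is bounded away from $1$. Hence all $\rho_{n,m}$ are bounded away from $1$.

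By \eqref{rho}, the upper limit $\rho^+$ of $\sup_{m>n}\rho_{n,m}$ satisfies $\rho^+\le\Psi(\rho^+)$. The lower limit $\rho^-$ of $\inf_{m>n}\rho_{n,m}$ satisfies $\rho^-\ge\Psi(\rho^-)$. Thus both equal $\rho_\infty$. The normalized variables $Z_{n_j-1}$ therefore converge jointly to $\sqrt{\rho_\infty}\,\xi+\sqrt{1-\rho_\infty}\,\xi_j$, with independent standard normal $\xi,\xi_j$. Conditioning on $(Y,\xi)$ proves (ii).

(iii) A constant $Y$ only shifts $x^*_n$, so that we may take $Y=0$. Then $U=\sqrt\nu\,(z\Phi(z)+\Phi'(z))$ with $z=x/\sqrt\nu$, and the fixed point equation is \eqref{z}. As $\sigma\to0$, we have $z\to\infty$ and $z(z-1/\sigma)\to0$. As $\sigma\to\infty$, we have $z\to-\infty$ and $z\Phi(z)+\Phi'(z)\sim\Phi(z)/|z|$. Hence $\sigma^2\Phi(z)\sim z^2$, which gives $z^2\sim4\log\sigma$. \hfill$\Box$

\section{Discussion}

The averaged model of \cite{KAC} depends on the network only through $\mu$. Our results show that this parameter alone does not determine the oscillation at strong coupling. Identical neurons in the averaged model all fire in every cycle. On the graph, this remains true only below the threshold $\sigma\sqrt{2\log N}=1$. At fixed $\sigma$ the rhythm is still sharp, but its participants change from cycle to cycle. Each volley is a new set of presynaptic neurons, and the fixed graph turns this set into new fluctuations of the next spike times.

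The regime $\sigma=O(1)$ is not remote from the parameters of \cite{KAC}. Their values $g_{peak}=0.0214$, $\tau=5$, $N=800$ and $\mu=3.2$ give $\sigma\approx1.18$, whereas $(2\log N)^{-1/2}\approx0.27$. For this $\sigma$, Eq.\eqref{z} gives $f_\infty\approx0.70$. This number is only indicative. We have no error bound at finite $N$, and their Lorentzian currents do not have finite variance.

Some other limits of the results should be noted. The period grows like $\tau\log\mu$, so that the word gamma refers here to the inhibitory mechanism and not to a fixed frequency band. The cancellation of late spikes uses the unbounded upstroke of the MT model. Theorem 4.1(i) holds for all time, but Theorems 7.1 and 7.2 take $N\to\infty$ before $n\to\infty$. We have not proved that sparse synchronization lasts forever in a finite network, or that it is reached from an asynchronous state. Undirected graphs, and the limit with fixed $g_{peak}$, in which $\sigma\asymp\sqrt N$, also remain open.

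\end{document}
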